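\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\newtheorem{assumption}[definition]{Assumption}
\renewcommand{\hat}{\widehat}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hS}{\hat S}
\newcommand{\hG}{\hat G}
\newcommand{\hf}{\hat f}
\newcommand{\hl}{\hat\lambda}
\newcommand{\hL}{\hat L}
\newcommand{\eT}{\varepsilon_T}
\newcommand{\eC}{\varepsilon_C}
\newcommand{\Marg}{\mathrm{Marg}}
\newcommand{\Cond}{\mathrm{Cond}}
\newcommand{\Err}{\mathrm{Err}}

\title{Calibrating Black-Box Survival Bounds without Positivity:\\
The Minimax Trade-off between Marginal and Conditional Coverage}
\author{Claude}
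\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how accurately a lower prediction bound for a right-censored survival time can be calibrated when the probability of remaining uncensored may be arbitrarily small. Censoring is conditionally independent. We are given black-box fits of the event hazard and of the censoring curve, with known bounds on their Hellinger-type errors; the bound for the hazard is at least $n^{-1/2}$. For every non-degenerate pair of fits and every non-atomic covariate law, we determine up to constant factors which pairs of marginal and small conditional coverage errors can be achieved in the worst case. The answer is non-asymptotic and depends on one distribution on $[0,1]$. The lower bounds apply to all procedures. They are attained by augmented inverse-probability-of-censoring weighting with two thresholds, one that artificially censors the bound and one that clips the weights. In particular, nuisance errors of size $n^{-1/4}$ permit root-$n$ marginal error with vanishing conditional error if and only if positivity holds up to the fitted quantile. When positivity fails, artificial censoring can improve the marginal error by a power of $n$ over every method that only adjusts the quantile level, while keeping the optimal rate of conditional coverage.
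\end{abstract}

\section{Introduction}

\subsection{Background}
A lower predictive bound (LPB) for a survival time has two tasks. It should cover a prescribed fraction of the population, and it should be close to each subject's conditional quantile. The usual way to meet both is to fit a survival model and then correct its quantiles on a calibration sample. Censoring makes the correction difficult, since some of the failures that occur before the bound are never seen.

\citet{farina} carry out the correction by augmented inverse-probability-of-censoring weighting (AIPCW). Their marginal coverage error is a root-$n$ term plus a product of nuisance errors. They also dispense with the cutoff that \citet{candes} and \citet{gui} impose on the bound, which they describe as artificial censoring and regard as hard to tune. These gains rest on positivity: the probability of remaining uncensored until the event must be bounded away from zero. That condition excludes many ordinary models. It fails, for example, when the event and censoring times are both exponential, as in the first simulation setting of \citet{farina}.

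This leaves open what can be achieved without positivity, and whether artificial censoring is a feature of particular methods or a necessity. We answer both questions in a black-box model. Calibration differs from estimation here because the analyst chooses the bound whose coverage has to be estimated. Lowering the bound for poorly followed subjects makes its coverage easier to estimate, at some cost in conditional coverage. A certain amount of conditional error is unavoidable anyway, so part of this gain is free.

\subsection{Problem setup}
Let $X\sim P_X$ be a covariate vector, $T$ an event time and $C\in[0,\infty]$ a censoring time. The calibration sample consists of $n$ independent copies of $O=(X,Y,\Delta)$, where $Y=T\wedge C$ and $\Delta=\one\{T\le C\}$. Write
\[
S(t\mid x)=\mathbb P(T>t\mid X=x),\qquad G(t\mid x)=\mathbb P(C\ge t\mid X=x).
\]
Fits $\hS$ and $\hG$ are obtained from an independent training sample and are treated as fixed. The fit $\hG$ may be any left-continuous censoring survival function; it may jump and it may vanish. The fit $\hS$ has a positive, locally integrable hazard $\hl$ with infinite integral. Its density is $\hf=\hS\hl$ and its $\beta$-quantile is $\hat q(\beta\mid x)$. We fix $\alpha\in(0,1/2)$ and put $q(x)=\hat q(\alpha\mid x)$. The argument $x$ is often suppressed.

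\begin{definition}
The marginal and conditional coverage errors of a bound $L(\cdot)$ under a law $P$ are
\[
M_P(L)=\big|\E_X S(L(X)\mid X)-(1-\alpha)\big|,\qquad
D_P(L)=\E_X\big|S(L(X)\mid X)-(1-\alpha)\big|.
\]
\end{definition}

For continuous $S$, the error $D_P(L)$ is also the probability that $T$ falls between $L(X)$ and the true conditional $\alpha$-quantile. It therefore measures the distance from the oracle LPB.

A \emph{procedure} is any measurable, possibly randomized, rule that maps the calibration sample to a bound $\hL(\cdot)$ with values in $[0,\infty]$. We call it \emph{level-only} if $\hL=\hat q(\hat\beta\mid\cdot)$ for some data-dependent $\hat\beta$. With their quantile score, all four methods of \citet{farina} are level-only.

\subsection{Related work}
Cutoffs for survival LPBs were introduced by \citet{candes} under Type I censoring. \citet{gui} made them covariate-dependent, and the idea of capping the fitted event quantile at an upper quantile of the fitted censoring law is theirs. \citet{sesia} extend these methods to ordinary right-censoring by imputation. \citet{farina} combine the AIPCW theory of \citet{robins92} with the calibration scheme of \citet{yang}, and \citet{si} use the same correction with a Wald confidence bound. These papers prove guarantees for specific procedures. We are not aware of an earlier lower bound that relates the marginal and conditional errors of an arbitrary procedure under censoring.

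For uncensored outcomes, \citet{isaev} give minimax limits for calibrating a fixed score under known covariate shift, and \citet{ohn} gives minimax rates for conditional coverage under smoothness. Our lower bounds allow the procedure to change the score, and this freedom changes the rate.

Our formulation is the structure-agnostic one of \citet{bkw}; see also \citet{jin} and \citet{bonvini}. These works show that the product rate is optimal for estimation under overlap, using random-sign mixtures in the manner of \citet{robins09}. We use such mixtures too. \citet{gu} obtain faster rates when the learner's function class is available in addition to its output. The role of derivative errors in continuous time is discussed by \citet{ying}.

Weak overlap has long been studied for treatment effects \citep{khan,mawang,dorn}. Changing the target to make it easier to estimate goes back at least to \citet{crump}. Relying on the outcome model where weights are large is familiar in policy evaluation \citep{wang17,su}. Thus the ingredients of our procedure are known. What is new is the description of the achievable errors, and the proof that this combination attains it for every non-degenerate pair of fits.

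\subsection{Our contributions}
Our main result is Theorem~\ref{thm:main}. Its assumptions are conditionally independent censoring, a conditional density for $T$, non-atomic covariates, a non-degeneracy condition on the fits, and known bounds $\eT\ge n^{-1/2}$ and $\eC$ on the nuisance errors. It identifies the smallest achievable conditional error and, for each small conditional error $d$ above that, the smallest achievable marginal error. Both are determined up to constant factors. When $\eC\le\eT$, the marginal error is
\[
\sqrt{\frac{W(s_d)}{n}}+\frac{\eT\eC}{s_d}.
\]
Here $s_d$ is the follow-up probability below which early failures of total probability $d$ lie, and $W(s_d)$ is a truncated inverse moment of the follow-up probability. The theorem also covers $\eC>\eT$.

Two consequences concern the questions raised above. First, positivity up to the fitted quantile is necessary and sufficient for the familiar $n^{-1/4}$ rule (Corollary~\ref{cor:pos}). Second, artificial censoring cannot in general be avoided (Corollaries~\ref{cor:poly} and~\ref{cor:exp}). Near the exponential model of \citet{farina}, even with known censoring, every level-only method has worst-case marginal error $n^{-o(1)}$, whereas a cutoff achieves $n^{-1/2+o(1)}$. None of this contradicts their theorems, which assume positivity.

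\section{AIPCW with a Cutoff and Its Optimality}

\subsection{Assumptions}
\begin{assumption}[Conditionally independent censoring]\label{as:ci}
$T$ and $C$ are independent given $X$, and $T$ has a conditional density $f(t\mid x)$.
\end{assumption}

Let $P_0$ be the law with components $(P_X,\hS,\hG)$ and conditionally independent censoring. We abbreviate $\E_{P_0}$, $M_{P_0}$ and $D_{P_0}$ to $\E_0$, $M_0$ and $D_0$. All our rates are expressed through the \emph{follow-up distribution}
\[
\mu(B)=P_0\{T<q(X),\ \hG(T\mid X)\in B\},\qquad B\subseteq[0,1].
\]
This measure has total mass $\alpha$. It records how likely the early failures are to be observed. For $s\in(0,1]$ define
\[
W(s)=\int\frac{\mu(dz)}{z\vee s}\ \ge\ \alpha .
\]

\begin{assumption}[Non-degenerate fits]\label{as:nd}
There are $\kappa>0$ and a horizon $h(x)\in[q(x),\hat q(1/2\mid x)]$ such that
\begin{enumerate}
\item[(i)] $\hG(t\mid x)\ge\kappa$ whenever $q(x)<t<h(x)$, and $P_0\{q(X)<T<h(X)\}\ge\kappa$;
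\item[(ii)] $\mu[0,1-\kappa]\ge\kappa$.
\end{enumerate}
\end{assumption}

Part (i) asks that some subjects be followed beyond their fitted quantile. For all others we may take $h=q$, and their follow-up probability may be zero. Part (ii) asks that there be some censoring. The assumption holds for some $\kappa$ and $h$ as soon as two events have positive $P_0$-probability: an observed failure between $q$ and the fitted median, and a censored failure before $q$. Note that $\kappa\le\alpha<1/2$.

\begin{definition}\label{def:class}
The class $\mathcal P(\eT,\eC)$ consists of the laws with covariate distribution $P_X$ that satisfy Assumption~\ref{as:ci} and
\begin{align*}
\Err_T^2&:=\E_X\int_0^h (G+\hG)\Big(\sqrt f-\sqrt{S\hl}\Big)^2dt\le\eT^2,\\
\Err_C^2&:=\E_X\int_0^h \Big(\sqrt G-\sqrt{\hG}\Big)^2(f+S\hl)\,dt\le\eC^2 .
\end{align*}
The worst-case errors of a procedure are
\[
\Marg(\hL)=\sup_{P\in\mathcal P(\eT,\eC)}\E_P M_P(\hL),\qquad
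\Cond(\hL)=\sup_{P\in\mathcal P(\eT,\eC)}\E_P D_P(\hL).
\]
\end{definition}

The censoring error is an $L^2$ error at the event time and involves no derivative. It never exceeds $2$, so we take $\eC\in[0,2]$. The event error is a Hellinger distance between hazards, weighted by follow-up. The weight matters because a learner cannot be expected to be accurate where it has no data. To make this precise, let $\lambda=f/S$, and let
\[
\mathcal E=\E_X\int_0^h SG\{\lambda\log(\lambda/\hl)-\lambda+\hl\}\,dt
\]
be the excess log-loss of $\hl$ on censored data up to the horizon. The inequalities $u\log(u/v)-u+v\ge(\sqrt u-\sqrt v)^2$ and $\hG\le 2G+2(\sqrt G-\sqrt{\hG})^2$ give $\Err_T^2\le3\mathcal E+2\Err_C^2$.

Throughout, $c$, $K$ and the constants implicit in $\lesssim$ are positive and depend only on $(\alpha,\kappa)$, unless stated otherwise.

\subsection{The method}
Choose thresholds $0<s\le r\le\kappa$. The first censors the bound and the second clips the weights:
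\[
\tau(x)=h(x)\wedge\sup\{t:\hG(t\mid x)\ge s\},\qquad
L_\beta(x)=\hat q(\beta\mid x)\wedge\tau(x),\qquad w=\hG\vee r .
\]
For $\beta\in[0,1/2]$, we estimate the coverage $\theta(\beta)=\E_XS(L_\beta(X)\mid X)$ by the sample mean $\hat\theta(\beta)$ of
\begin{equation}\label{eq:phi}
\varphi_\beta(O)=\hS(L_\beta)\left\{1-\frac{\Delta\one\{Y<L_\beta\}}{\hS(Y)w(Y)}+\int_0^{Y\wedge L_\beta}\frac{\hl(t)}{\hS(t)w(t)}\,dt\right\}.
\end{equation}
When $r=s$, this is the standard AIPCW pseudo-outcome, written with the event martingale in place of the censoring martingale. The output is
\[
\hL_{s,r}=L_{\hat\beta},\qquad \hat\beta=\sup\{\beta\in[0,1/2]:\hat\theta(\beta)\ge1-\alpha\}.
\]
The set is non-empty because $\hat\theta(0)=1$. The method uses full AIPCW where $\hG\ge r$, shrinks towards outcome regression where $s\le\hG<r$, and keeps the bound out of the region where $\hG<s$.

\begin{theorem}\label{thm:upper}
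Let Assumption~\ref{as:nd} hold, let $0<s\le r\le\kappa$, and let $\eT,\eC\ge0$. For a sufficiently large $K$, put
\begin{align*}
R&=K\left[\sqrt{\frac{W(s)}n}+\frac{\eT+\eC}{r\sqrt n}+\frac{\eT\eC}r
+\one\{r>s\}\left\{\eT\Big(\int_{[s,r)}\frac{\mu(dz)}z\Big)^{1/2}+\frac{\eT^2}s\right\}\right],\\
B&=\mu[0,s)+K\eT\sqrt{W(s)}+\eT^2/s .
\end{align*}
For every $P\in\mathcal P(\eT,\eC)$,
\[
\E_P\{1-\alpha-\theta(\hat\beta)\}_+\le\E_P\sup_\beta|\hat\theta(\beta)-\theta(\beta)|\le R.
\]
If $B\le\kappa$, then also $\Marg(\hL_{s,r})\le R$ and $\Cond(\hL_{s,r})\le R+2B$.
\end{theorem}

The proof is in Section~\ref{sec:pfupper} of the Supplement. With $r=s$ the bias is a pure product, so the method is doubly robust.

\begin{remark}
Replace $1-\alpha$ by $1-\alpha+R/\epsilon$ in the definition of $\hat\beta$, with $\sup\emptyset=0$. By Markov's inequality, the coverage given the data is then at least $1-\alpha$ with probability at least $1-\epsilon$. This is a finite-sample probably approximately correct guarantee over $\mathcal P(\eT,\eC)$.
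\end{remark}

\subsection{The achievable coverage errors}
For a conditional error budget $d\in(0,\kappa)$, let
\[
s_d=\inf\{s:\mu[0,s]>d\},\qquad\text{so that}\qquad \mu[0,s_d)\le d\le\mu[0,s_d].
\]
When $s_d>0$, define
\[
U_d(r)=\int_{[0,r]}\frac{\mu(dz)}{z\vee s_d},\qquad
r_d=\min\{r\ge s_d:\ r^2U_d(r)\ge\eC^2\},
\]
and
\begin{equation}\label{eq:rate}
e(d)=\sqrt{\frac{W(s_d)}n}+\frac{\eT\eC}{r_d}.
\end{equation}
The minimum exists by right-continuity, and $r_d\le2/\sqrt\alpha$. We call $d$ \emph{feasible} if $s_d>0$ and $\eT\sqrt{W(s_d)}\le d$. Since $W(s_d)\ge U_d(s_d)\ge d/s_d$, every feasible $d$ satisfies
\begin{equation}\label{eq:weak}
d\,s_d\ge\eT^2 .
\end{equation}
If \eqref{eq:weak} holds and $\eC\le\eT$, then $r_d=s_d$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:nd} hold, let $P_X$ be non-atomic, and let $\eT\ge n^{-1/2}$ and $\eC\in[0,2]$. There are $c,K>0$, depending only on $(\alpha,\kappa)$, such that the following hold for all $d\in(0,c]$.
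\begin{enumerate}
\item[(a)] If $d$ is not feasible, every procedure has $\Cond(\hL)\ge cd$.
\item[(b)] If $d$ is feasible, the thresholds $s=\kappa s_d$ and $r=\kappa(r_d\wedge1)$ give
\[
\Cond(\hL_{s,r})\le Kd,\qquad \Marg(\hL_{s,r})\le Ke(d).
\]
\item[(c)] If $d$ is feasible, every procedure with $\Cond(\hL)\le d/8$ has $\Marg(\hL)\ge c\,e(d)$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:pfmain}. Thus, in the range of small conditional errors, the curve $\{(d,e(d)):d\text{ feasible}\}$ is the boundary of the achievable region, up to a constant factor in each coordinate. No tail condition is placed on $\mu$, and $\mu$ may have an atom at zero. The lower bounds hold even if the procedure knows $P_X$, $\eT$ and $\eC$. The procedure in (b) uses them only to set its thresholds.

Part (c) follows from a stronger statement, which constrains the conditional error at the single law $P_0$.

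\begin{theorem}\label{thm:lower}
Under the conditions of Theorem~\ref{thm:main}, let $d\in(0,\kappa)$ satisfy \eqref{eq:weak}.
\begin{enumerate}
\item[(i)] Every procedure with $\E_0D_0(\hL)\le d/8$ has $\Marg(\hL)\ge c\,e(d)$.
\item[(ii)] Every level-only procedure has $\Marg(\hL)\ge c\min\{d,e(d)\}$.
\item[(iii)] Every estimator of $P\{T\ge q(X)\}$ has worst-case mean absolute error at least $c\,e(d)$ over $\mathcal P(\eT,\eC)$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:pflower}. It perturbs the event and censoring laws together, so that the two signs of the perturbation cancel exactly in the observed data but not in the coverage. The effect is spread over early failures of probability at least $d$. A procedure can escape it only by moving a distance of order $d$ from the fitted quantile.

\begin{remark}
If $\hG(t\mid x)=\hat\pi(x)$ for all $t>0$, the outcome is either fully observed or missing at random. Our alternatives keep this form, by \eqref{eq:dG} below. The theorems therefore also apply to LPBs for missing outcomes under weak overlap.
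\end{remark}

\section{Consequences and Examples}
In this section $P_0$ is fixed, $P_X$ is non-atomic and Assumption~\ref{as:nd} holds. We let $n\to\infty$ with $n^{-1/2}\le\eT\to0$. Constants may now depend on $P_0$. The proofs are in Section~\ref{sec:pfcor}.

\subsection{When is positivity needed?}
\begin{corollary}\label{cor:pos}
Consider the requirement that $\Marg(\hL)=O(n^{-1/2})$ and $\Cond(\hL)\to0$.
\begin{enumerate}
\item[(i)] If $\eC=0$, it can be met if and only if $\int z^{-1}\mu(dz)<\infty$.
\item[(ii)] If $\eT=\eC=n^{-1/4}$, it can be met if and only if $\mu[0,z]=0$ for some $z>0$.
\end{enumerate}
\end{corollary}

The condition in (ii) says that $\hG(T\mid X)$ is bounded away from zero on $\{T<q(X)\}$ under $P_0$.

\subsection{Polynomial follow-up distributions}
\begin{corollary}\label{cor:poly}
Suppose that $\mu[0,z]\asymp z^\gamma$ on $(0,1]$ for some $\gamma>0$ with $\gamma\ne1$, and that $\eC\le\eT$. Put $\bar\varepsilon=n^{-1/2}\vee\eC$. The following orders hold.
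\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lcc}
\toprule
 & $\gamma>1$ & $\gamma<1$\\
\midrule
Minimax conditional error & $\eT$ & $\eT^{2\gamma/(1+\gamma)}$\\
Best marginal error at that conditional rate & $n^{-1/2}+\eC\,\eT^{(\gamma-1)/\gamma}$ & $\bar\varepsilon\,\eT^{-(1-\gamma)/(1+\gamma)}$\\
Marginal lower bound, level-only methods & $\eC\,\eT^{(\gamma-1)/(\gamma+1)}$ & $\bar\varepsilon^{\,2\gamma/(1+\gamma)}$\\
\bottomrule
\end{tabular}
\end{center}
The last row is also a lower bound for estimating $P\{T\ge q(X)\}$.
\end{corollary}

For example, take $\gamma=2$ and $\eT=\eC=n^{-1/3}$. A cutoff gives root-$n$ marginal error with the optimal conditional rate, while level-only methods cannot do better than $n^{-4/9}$. For $\gamma=1/3$, $\eT=n^{-1/4}$ and known censoring, the corresponding marginal rates are $n^{-3/8}$ and $n^{-1/4}$. In both cases a bound can be calibrated more accurately than the coverage of the fitted quantile can be estimated.

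The need for tuning is also intrinsic. Let $\gamma<1$ and $\eC=0$. A procedure with the optimal conditional rate for $\eT=n^{-1/2}$ has marginal error at least of order $n^{-\gamma/(1+\gamma)}$ over that class, and hence over every larger class. It therefore misses the second row of the table whenever $\eT\sqrt n\to\infty$.

\subsection{An exponential regression model}
Setting 1 of \citet{farina} has $X\sim N(0,I_2)$, an exponential event time with rate $e^{X_2-X_1}$, and an independent exponential censoring time with rate $1/3$.

\begin{corollary}\label{cor:exp}
Let $P_0$ be this law, let $\eT=n^{-a}$ with $0<a\le1/2$, and let $\eC\le n^{-1/2}$. Write $\ell_n$ for any sequence of the form $\exp\{-(1/4+o(1))(\log\log n)^2\}$. Every procedure has $\Cond(\hL)\ge\ell_n$, and every level-only procedure has $\Marg(\hL)\ge\ell_n$. For suitable thresholds,
\[
\Cond(\hL_{s,r})\le\ell_n,\qquad \Marg(\hL_{s,r})\le n^{-1/2+o(1)} .
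\]
\end{corollary}

These are worst-case statements over a neighborhood of the model. They do not describe performance when the fits are exactly correct.

\section{Discussion}
In the black-box model studied here, cutoffs and augmentation work together. Augmentation makes the bias a product of errors, and the cutoff controls the factor that multiplies the product. With clipped weights for the case of a poor censoring fit, they attain the whole trade-off between marginal and small conditional errors.

The results have several limits. The constants are not sharp. The event fit must have a hazard, so a step-function fit of $S$ has to be smoothed, although a step-function fit of $G$ is allowed. The optimal thresholds require bounds on the nuisance errors. Further structure, such as a correct parametric model, can permit faster rates. Two-sided prediction sets and time-varying covariates remain to be treated.

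\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{E.\arabic{equation}}
\begin{center}
{\Large\bf Supplement: Proofs}
\end{center}

We omit $dt$ from integrals over time. On $[0,h]$ we have $\hS\ge1/2$. Consequently $S\hl\le\hl\le2\hf$ there, and $\int_0^h\hl\le\log2$.

\section{Proof of Theorem \ref{thm:upper}}\label{sec:pfupper}
Put $\delta=\sqrt f-\sqrt{S\hl}$. By left-continuity, $\hG\ge s$ on $[0,\tau]$. Assumption~\ref{as:nd}(i) and $W(s)\ge\alpha$ give
\begin{equation}\label{eq:V}
\E_X\int_0^\tau\hf/\hG\le W(s)+1/\kappa\lesssim W(s).
\end{equation}
Also $|f-S\hl|\le2|\delta|\sqrt{S\hl}+\delta^2$. By Cauchy--Schwarz, for any measurable set $\mathcal A$ of pairs $(t,x)$ with $t\le\tau(x)$,
\begin{equation}\label{eq:first}
\E_X\int\one_{\mathcal A}|f-S\hl|\le2\eT\Big(2\E_X\int\one_{\mathcal A}\,\hf/\hG\Big)^{1/2}+\frac{\eT^2}s .
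\end{equation}
We treat the bias and the fluctuation of $\hat\theta$ separately.

\begin{lemma}\label{lem:bias}
For $P\in\mathcal P(\eT,\eC)$ and all $\beta$,
\[
|\E_P\varphi_\beta-\theta(\beta)|\le\frac{2\eT\eC}r+\one\{r>s\}\Big\{3\eT\Big(\int_{[s,r)}\frac{\mu(dz)}z\Big)^{1/2}+\frac{\eT^2}s\Big\}.
\]
Moreover, $\zeta:=\E_X\sup_{t\le\tau}|S(t)-\hS(t)|\le K\eT\sqrt{W(s)}+\eT^2/s$.
\end{lemma}

\begin{proof}
Integrating the derivative of $S/\hS$ gives
\begin{equation}\label{eq:duhamel}
S(t)=\hS(t)\Big\{1-\int_0^t\frac{f-S\hl}{\hS}\Big\}.
\end{equation}
Since $\hS$ is decreasing, $\zeta\le\E_X\int_0^\tau|f-S\hl|$. The bound on $\zeta$ follows from \eqref{eq:V} and \eqref{eq:first}.

Given $X$, the observed events have subdensity $Gf$, and $P(Y\ge t\mid X)=S(t)G(t)$. Comparing the expectation of \eqref{eq:phi} with \eqref{eq:duhamel} gives
\[
\E_P(\varphi_\beta\mid X)-S(L_\beta)=\int_0^{L_\beta}\frac{\hS(L_\beta)}{\hS}\Big(1-\frac Gw\Big)(f-S\hl).
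\]
Now $|1-G/w|\le\one\{\hG<r\}+|G-\hG|/r$. For the indicator, apply \eqref{eq:first} to $\mathcal A=\{t\le\tau,\ \hG<r\}$. This set is empty if $r=s$. Otherwise, because $r\le\kappa$, it lies in $\{t<q,\ s\le\hG<r\}$ up to a null set. For the other term, factor
\[
|G-\hG|\,|f-S\hl|=\Big\{\big(\sqrt G+\sqrt{\hG}\big)|\delta|\Big\}\Big\{\big|\sqrt G-\sqrt{\hG}\big|\big(\sqrt f+\sqrt{S\hl}\big)\Big\}.
\]
By Cauchy--Schwarz, its integral is at most $2\eT\eC$.
\end{proof}

\begin{lemma}\label{lem:noise}
For $P\in\mathcal P(\eT,\eC)$,
\[
\E_P\sup_\beta|\hat\theta(\beta)-\E_P\varphi_\beta|\lesssim\sqrt{W(s)/n}+(\eT+\eC)/(r\sqrt n).
\]
\end{lemma}

\begin{proof}
Write $\varphi_\beta=(1-F_\beta)(1-N_\beta+Q_\beta)$, where $F_\beta=1-\hS(L_\beta)$, and $N_\beta$ and $Q_\beta$ are the fraction and the integral in \eqref{eq:phi}. The five families $F_\beta$, $N_\beta$, $Q_\beta$, $F_\beta N_\beta$ and $F_\beta Q_\beta$ are nonnegative, nondecreasing and left-continuous in $\beta$. Each has envelope $H=1+N_{1/2}+Q_{1/2}$.

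The subgraphs in each family are nested, so they do not shatter any two points. For a pointwise measurable class with this property, the expected supremum of the centered sample mean is at most a universal constant times $(\E H^2/n)^{1/2}$ \citep[Theorems 2.6.7 and 2.14.1]{vw}. It remains to bound $\E_PH^2$.

We have $\E_PN_{1/2}^2\le4\E_X\int_0^\tau Gf/w^2$. Write $Q_{1/2}^2$ as twice an integral over $u<t$ and use $w(u)\ge w(t)$. This gives $\E_PQ_{1/2}^2\le8\E_X\int_0^\tau GS\hl/w^2$. The inequalities $G\le2\hG+2(\sqrt G-\sqrt{\hG})^2$ and $f\le2S\hl+2\delta^2$ imply
\[
G(f+S\hl)\le6\hG S\hl+4\hG\delta^2+2\big(\sqrt G-\sqrt{\hG}\big)^2(f+S\hl).
\]
Divide by $w^2$, using $w\ge\hG$ in the first term and $w\ge r$ in the other two. With \eqref{eq:V}, this yields $\E_PH^2\lesssim W(s)+(\eT^2+\eC^2)/r^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $Z=\sup_\beta|\hat\theta(\beta)-\theta(\beta)|$. The two lemmas give $\E_PZ\le R$. Since $\hl>0$, the function $\theta$ is continuous. The definition of $\hat\beta$ therefore gives $\theta(\hat\beta)\ge1-\alpha-Z$, and also $\theta(\hat\beta)\le1-\alpha+Z$ if $\hat\beta<1/2$. This proves the first assertion.

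Suppose now that $B\le\kappa$. Let $\theta_0(\beta)=\E_X\hS(L_\beta)$ and $m=\mu[0,s)$, so that $m+\zeta\le B$. Then
\[
D_0(L_\alpha)=\theta_0(\alpha)-(1-\alpha)=m.
\]
We have $L_{1/2}=\tau$, and $\tau=h$ whenever $h>q$. Hence
\[
\theta(1/2)\le\theta_0(1/2)+\zeta\le1-\alpha+m-\kappa+\zeta\le1-\alpha .
\]
Thus $M_P(L_{\hat\beta})\le Z$ also when $\hat\beta=1/2$. Finally, the bounds $L_\beta$ are nested, so
\[
D_0(L_\beta)\le m+|\theta_0(\beta)-\theta_0(\alpha)|\le2m+M_0(L_\beta).
\]
Passing from $P_0$ to $P$ changes each error by at most $\zeta$. Therefore $D_P(L_{\hat\beta})\le2m+2\zeta+Z$, and taking expectations completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{sec:pflower}
We need three lemmas. The first constructs two censoring models whose observed-data laws average exactly to the fitted one.

\begin{lemma}\label{lem:pert}
Let $k(t,x)\in[0,1/4]$ be measurable and vanish for $t\ge q(x)$. Let $\rho:[0,1]\to[0,1/4]$ be continuous and nonincreasing, with $\rho(1)=0$, and suppose that $\phi(z)=z\rho(z)$ is $1/4$-Lipschitz. Put
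\[
y(t)=\rho(\hG(t)),\qquad A(t)=\int_0^tk\hl .
\]
There are event and censoring survival functions $(S_\sigma,G_\sigma)$, $\sigma=\pm1$, with the following properties.
\begin{enumerate}
\item[(i)] For each $x$, the two induced laws of $(Y,\Delta)$ average to the law induced by $(\hS,\hG)$.
\item[(ii)] $\frac12\{S_+(t)+S_-(t)\}\ge\hS(t)\{1+\frac12\int_0^tky\hl\}$ for all $t$.
\item[(iii)] For any measurable choice of sign $\sigma(x)$, the resulting law has
\[
\Err_T^2\lesssim\E_X\int_0^q\hG k^2\hf,\qquad \Err_C^2\lesssim\E_X\int_0^h\hG y^2\hf .
\]
\item[(iv)] If $\rho=0$, then $S_\sigma=\hS(1-\sigma A)$ and $G_\sigma=\hG$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both $y$ and $A$ lie in $[0,1/4]$, so $v=y-A$ satisfies $|v|\le1/4$. Define
\[
\Theta_\sigma(t)=\int_0^t\frac{ky\hl}{(1+\sigma v)(1-\sigma A)},\qquad
S_\sigma=\hS(1-\sigma A)e^{\Theta_\sigma},\qquad
G_\sigma=\hG\,\frac{1+\sigma v}{1-\sigma A}\,e^{-\Theta_\sigma}.
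\]
Part (iv) is immediate. We first check that these are survival functions. Logarithmic differentiation shows that $S_\sigma$ has hazard
\[
\lambda_\sigma=\hl\Big(1+\frac{\sigma k}{1+\sigma v}\Big)\in\big[\tfrac23\hl,\tfrac43\hl\big].
\]
Next, write $G_\sigma=(\hS/S_\sigma)\{(1-\sigma A)\hG+\sigma\phi(\hG)\}$. The first factor is absolutely continuous, with logarithmic derivative $\sigma k\hl/(1+\sigma v)$. In the product rule its contribution cancels that of $dA$, leaving
\begin{equation}\label{eq:dG}
dG_\sigma=(\hS/S_\sigma)\{(1-\sigma A)\,d\hG+\sigma\,d\phi(\hG)\}.
\end{equation}
This measure is nonpositive because $|d\phi(\hG)|\le|d\hG|/4$. Also $G_\sigma$ is nonnegative and left-continuous, and $G_\sigma(0)=1$ because $\rho(1)=0$. Hence it is a censoring survival function.

The law of $(Y,\Delta)$ is determined by the at-risk probability and the event subdensity. These are
\[
S_\sigma G_\sigma=\hS\hG(1+\sigma v),\qquad S_\sigma G_\sigma\lambda_\sigma=\hG\hf\{1+\sigma(v+k)\}.
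\]
Averaging over $\sigma$ proves (i).

The denominator in $\Theta_\sigma$ is at most $25/16$, so $e^{\Theta_\sigma(t)}\ge1+\frac12\int_0^tky\hl$ for both signs. The positive factors $1-\sigma A$ average to one, which proves (ii).

Since $y$ is nondecreasing, $0\le\Theta_\sigma(t)\le y(t)$. Together with $(1+\sigma v)/(1-\sigma A)=1+\sigma y/(1-\sigma A)$, this gives $|G_\sigma-\hG|\lesssim y\hG$. Consequently
\[
G_\sigma\lesssim\hG,\qquad \big(\sqrt{G_\sigma}-\sqrt{\hG}\big)^2\lesssim y^2\hG,\qquad \big(\sqrt{\lambda_\sigma}-\sqrt{\hl}\big)^2\lesssim k^2\hl .
\]
Substituting in Definition~\ref{def:class} proves (iii).
\end{proof}

Since $P_X$ is non-atomic, we can divide the covariate space into $N$ cells of equal probability. Assign independent uniform signs to the cells, and let $\sigma(x)$ be the sign of the cell containing $x$. Let $P_\sigma$ be the law that uses $(S_{\sigma(x)},G_{\sigma(x)})$ at $x$. Write $\E_{\rm mix}$ for expectation over the signs and a sample from $P_\sigma$.

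\begin{lemma}\label{lem:mix}
The mixture of the laws $P_\sigma^n$ is within $n^2/N$ of $P_0^n$ in total variation. Moreover, for any procedure and any measurable $g_\pm(t,x)\in[0,1]$,
\[
\Big|\E_{\rm mix}\E_X\,g_{\sigma(X)}(\hL(X),X)-\E_0\E_X\,\tfrac12(g_++g_-)(\hL(X),X)\Big|\le\frac{(n+1)^2}N .
\]
\end{lemma}

\begin{proof}
Condition on the $n$ calibration covariates and the new covariate $X$. They occupy distinct cells except with probability at most $(n+1)^2/N$. When they do, their signs are independent. By Lemma~\ref{lem:pert}(i), the calibration outcomes then have their $P_0$-law, and they are independent of $\sigma(X)$. This proves the second assertion. The first follows in the same way without the new covariate.
\end{proof}

The third lemma shows that a bound close to $q$ cannot escape a bounded perturbation.

\begin{lemma}\label{lem:slope}
For measurable $\psi:[0,1]\to[0,1/s]$ and any bound $L$,
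\[
J_\psi(L):=\E_X\Big[\hS(L)\int_0^{L\wedge q}\psi(\hG)\hl\Big]\ \ge\ \frac12\int\psi\,d\mu-\frac{D_0(L)}s .
\]
\end{lemma}

\begin{proof}
Fix $x$ and let $\Psi(t)=\int_0^{t\wedge q}\psi(\hG)\hl$. If $L<q$, then
\[
\hS(L)\Psi(L)\ge\hS(q)\Psi(q)-s^{-1}\hS(q)\int_L^q\hl\ge\hS(q)\Psi(q)-s^{-1}\{\hS(L)-\hS(q)\}.
\]
If $L\ge q$, then $\Psi(L)=\Psi(q)\le1/s$, so
\[
\hS(L)\Psi(L)\ge\hS(q)\Psi(q)-s^{-1}\{\hS(q)-\hS(L)\}.
\]
Average over $X$, and use $\hS(q)=1-\alpha\ge1/2$ and $\E_X\Psi(q)\ge\int\psi\,d\mu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Write $s=s_d$, $r=r_d$ and $W=W(s)$. Recall that $W\ge d/s$ and $ds\ge\eT^2\ge1/n$. Let $c_1>0$ be sufficiently small in terms of $(\alpha,\kappa)$. For part (i), suppose that $\E_0D_0(\hL)\le d/8$. We obtain the two terms of $e(d)$ in turn.

\emph{Step 1: the sampling term.} In Lemma~\ref{lem:pert} take
\[
\rho=0,\qquad k=a\psi(\hG)\one\{t<q\},\qquad \psi(z)=\frac1{z\vee s},\qquad a=\frac{c_1}{\sqrt{nW}} .
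\]
Then $k\le a/s\le c_1/\sqrt{nds}\le c_1$. Let $P_1$ use the sign $+1$ at every $x$. Since
\begin{equation}\label{eq:cost}
\E_X\int_0^q\hG k^2\hf=a^2\int\frac{z\,\mu(dz)}{(z\vee s)^2}\le a^2W,
\end{equation}
and $a^2W=c_1^2/n\le c_1^2\eT^2$, we have $P_1\in\mathcal P(\eT,0)$.

The observed-data likelihood ratio of $P_1$ to $P_0$ is $1+\Delta k(Y)-A(Y)$. Its variance under $P_0$ is the left side of \eqref{eq:cost}, by the isometry for counting-process martingales. The chi-squared divergence for $n$ observations is thus at most $e^{c_1^2}-1$, and the total variation distance is at most $1/4$.

By Markov's inequality, the event $\{D_0(\hL)\le d/4\}$ has $P_0$-probability at least $1/2$. On this event, Lemma~\ref{lem:slope} shows that the coverages of $\hL$ under the two laws differ by
\[
aJ_\psi(\hL)\ge a\{W/2-d/(4s)\}\ge aW/4.
\]
The event has mass at least $1/4$ under the minimum of the two sample laws, including any randomization of the procedure. Hence
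\[
2\Marg(\hL)\ge\E_0M_0(\hL)+\E_{P_1}M_{P_1}(\hL)\ge\frac{aW}{16}=\frac{c_1}{16}\sqrt{\frac Wn}.
\]

\emph{Step 2: the product term.} Put $\bar r=r$ if $r<\kappa/2$, and $\bar r=1-\kappa$ otherwise. Assumption~\ref{as:nd}(ii) and $d<\kappa$ give $s\le1-\kappa$, so $s\le\bar r$ in both cases. Let $\phi_0(z)$ equal $z$ on $[0,\bar r]$, decrease linearly to zero at $\bar r/(1-\kappa)\le1$, and vanish thereafter. It is $1/\kappa$-Lipschitz. The function $\rho_0(z)=\phi_0(z)/z$, with $\rho_0(0)=1$, is continuous and nonincreasing, and it equals one on $[0,\bar r]$. Set
\[
\psi(z)=\frac{\rho_0(z)^2}{z\vee s},\qquad I=\int\psi\,d\mu\ge\frac ds,\qquad
a=\frac{c_1\eT}{\sqrt I},\qquad b=\frac{c_1\eC}{r\sqrt I}.
\]
We apply Lemma~\ref{lem:pert} with
\[
k=\frac{a\rho_0(\hG)}{\hG\vee s}\one\{t<q\},\qquad \rho=b\rho_0 .
\]
For the event law, $k\le a/s\le c_1\eT/\sqrt{ds}\le c_1$ and $\E_X\int_0^q\hG k^2\hf\le a^2I=c_1^2\eT^2$. For the censoring law there are two cases.
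\begin{itemize}
\item If $r<\kappa/2$, then $I\ge U_d(r)\ge\eC^2/r^2$, so $b\le c_1$. The function $\rho_0$ vanishes on $[2r,1]$, so $y=0$ on $(q,h)$. Therefore
\[
\E_X\int_0^h\hG y^2\hf=b^2\int z\rho_0(z)^2\mu(dz)\le4r^2b^2I=4c_1^2\eC^2.
\]
\item If $r\ge\kappa/2$, then $I\ge\mu[0,1-\kappa]\ge\kappa$. Hence $b\le2c_1\eC\kappa^{-3/2}\lesssim c_1$, and $\E_X\int_0^h\hG y^2\hf\le b^2\lesssim c_1^2\eC^2$.
\end{itemize}
For small $c_1$, the hypotheses of Lemma~\ref{lem:pert} therefore hold, and every $P_\sigma$ belongs to $\mathcal P(\eT,\eC)$.

Apply Lemma~\ref{lem:mix} with $g_\pm=S_\pm$, followed by Lemma~\ref{lem:pert}(ii). The expected coverage under the mixture exceeds that under $P_0$ by at least
\[
\frac{ab}2\,\E_0J_\psi(\hL)-\frac{(n+1)^2}N.
\]
Lemma~\ref{lem:slope} gives $\E_0J_\psi(\hL)\ge I/2-d/(8s)\ge I/4$. Both expected coverages are within $\Marg(\hL)$ of $1-\alpha$. Letting $N\to\infty$, we obtain
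\[
2\Marg(\hL)\ge\frac{abI}8=\frac{c_1^2}8\,\frac{\eT\eC}r.
\]
Together with Step 1, this proves (i).

\emph{Step 3: parts (ii) and (iii).} A level-only procedure has $D_0(\hL)=|\hat\beta-\alpha|=M_0(\hL)$. Either $\Marg(\hL)>d/8$ or part (i) applies. This proves (ii).

For (iii), use the same alternatives with the fixed bound $L=q$. In Step 1 the coverages differ by at least $aW/2$, and the sample laws are within $1/4$ in total variation. Any estimator therefore has mean absolute error at least $3aW/16$ under one of them.

In Step 2, the coverage of $q$ under $P_\sigma$ has mean at least $1-\alpha+abI/4$ over the signs. Its standard deviation is at most $N^{-1/2}$, since each sign changes it by at most $1/N$. We may restrict estimators to $[0,1]$. By Lemma~\ref{lem:mix}, an estimator's means under the mixture and under $P_0$ differ by at most $n^2/N$. Letting $N\to\infty$ shows that its worst-case error is at least $abI/8$.
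\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:pfmain}
\begin{proof}
Take $c<\kappa$. Part (c) follows from \eqref{eq:weak} and Theorem~\ref{thm:lower}(i), because $P_0\in\mathcal P(\eT,\eC)$.

\emph{Part (a).} There is an $s\in(0,1]$ with $\mu[0,s]\ge d$ and $\eT^2W(s)\ge d^2$. If $s_d>0$, take $s=s_d$. If $s_d=0$, then $\mu\{0\}\ge d$, and any sufficiently small $s$ will do. Write $W=W(s)\ge d/s$.

Use $\rho$, $k$ and $\psi$ from Step 1 above, now with $a=c_1d/W$. Then $k\le c_1$, and the right side of \eqref{eq:cost} is $c_1^2d^2/W\le c_1^2\eT^2$. Thus every $P_\sigma$ lies in $\mathcal P(\eT,0)$. Apply Lemma~\ref{lem:mix} with $g_\pm=|S_\pm-(1-\alpha)|$. By Lemma~\ref{lem:pert}(iv),
\[
\tfrac12(g_++g_-)=\max\{|\hS-(1-\alpha)|,\ \hS A\}.
\]
Letting $N\to\infty$ gives $\Cond(\hL)\ge\max\{\E_0D_0(\hL),\,a\E_0J_\psi(\hL)\}$. If the first term is at most $d/4$, Lemma~\ref{lem:slope} shows that the second is at least $aW/4=c_1d/4$.

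\emph{Part (b).} We bound the terms in Theorem~\ref{thm:upper}. We have $W(s)\le W(s_d)/\kappa$, and $r\gtrsim r_d$ because $r_d\le2/\sqrt\alpha$. Feasibility and \eqref{eq:weak} give $B\lesssim d$, so $B\le\kappa$ when $c$ is small. They also give
\begin{equation}\label{eq:chain}
\eT^2/s_d^2\le d/s_d\le U_d(s_d)\le W(s_d).
\end{equation}
Hence $\eT/(r\sqrt n)\lesssim\sqrt{W(s_d)/n}$. Since $\eT\ge n^{-1/2}$, we also have $\eC/(r\sqrt n)\lesssim\eT\eC/r_d$.

The last term of $R$ is present only if $r_d>s_d$. In that case $U_d(u)<\eC^2/u^2$ for $s_d\le u<r_d$, so $U_d(r_d-)\le\eC^2/r_d^2$. For $z\ge s$ we have $z\ge\kappa(z\vee s_d)$. Using this and \eqref{eq:chain},
\[
\int_{[s,r)}\frac{\mu(dz)}z\le\frac{U_d(r_d-)}\kappa\le\frac{\eC^2}{\kappa r_d^2},\qquad
\frac{\eT^2}{s_d}\le\eT\sqrt{U_d(s_d)}\le\frac{\eT\eC}{r_d}.
\]
Thus $R\lesssim e(d)$. Finally, $\eC/r_d\le\sqrt{U_d(r_d)}\le\sqrt{W(s_d)}$, so $e(d)\le2\eT\sqrt{W(s_d)}\le2d$. Therefore $R+2B\lesssim d$.
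\end{proof}

\section{Proofs of the Corollaries}\label{sec:pfcor}
In all three corollaries $\eC\le\eT$, so $r_d=s_d$ whenever \eqref{eq:weak} holds.

\begin{proof}[Proof of Corollary \ref{cor:pos}]
Let $V=\int z^{-1}\mu(dz)$. If $V<\infty$, then $d=\eT\sqrt V$ is feasible for large $n$. Theorem~\ref{thm:main}(b) gives sufficiency in (i). It also gives sufficiency in (ii), where $V<\infty$ and $s_d$ is bounded away from zero.

Conversely, suppose that $\Cond(\hL)\to0$, and fix a small $d$. By Theorem~\ref{thm:main}(a), $d$ is feasible for large $n$. By part (c), eventually
\[
\sqrt n\,\Marg(\hL)\ge c\big\{\sqrt{W(s_d)}+\sqrt n\,\eT\eC/s_d\big\}.
\]
As $d\downarrow0$, $s_d$ decreases to the left endpoint of the support of $\mu$, and $W(s_d)\uparrow V$. This proves necessity in both parts.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:poly}]
We have $s_d\asymp d^{1/\gamma}$. Integration by parts gives $W(s_d)\asymp1$ for $\gamma>1$ and $W(s_d)\asymp d^{1-1/\gamma}$ for $\gamma<1$. Solving $d\asymp\eT\sqrt{W(s_d)}$ and substituting in \eqref{eq:rate} gives the first two rows, by Theorem~\ref{thm:main}.

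For the last row, apply Theorem~\ref{thm:lower}(ii) and (iii) to the subclass $\mathcal P(\varepsilon',\eC)$. Take $\varepsilon'=\eT$ if $\gamma>1$ and $\varepsilon'=\bar\varepsilon$ if $\gamma<1$. Let $d$ be a large constant multiple of $(\varepsilon')^{2\gamma/(1+\gamma)}$, so that $ds_d\ge(\varepsilon')^2$. If $\gamma>1$, the product term is of order $\eC\,\eT^{(\gamma-1)/(\gamma+1)}$, which is $O(d)$. If $\gamma<1$, the rate \eqref{eq:rate} for the subclass is of order $d(n^{-1/2}+\eC)/\bar\varepsilon\asymp d$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:exp}]
With $t=3\log(1/s)$ we have $\mu[0,s]=P_0\{t\le T<q(X)\}$. This is continuous and strictly increasing in $s$, and
\[
\tfrac\alpha2P_X\{\hat q(\alpha/2\mid X)>t\}\le\mu[0,s]\le\alpha P_X\{q(X)>t\}.
\]
The logarithms of both quantiles are Gaussian with variance $2$. Hence
\[
\log\mu[0,s]=-(1/4+o(1))\{\log\log(1/s)\}^2\qquad\text{as }s\downarrow0.
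\]

For $d=\mu[0,n^{-2}]$ we have $\eT^2W(s_d)\ge nd>d^2$. This budget is not feasible, and Theorem~\ref{thm:main}(a) gives the first claim.

Next choose $d$ with $ds_d=1/n$. Then $d\ge\mu[0,1/n]$ and $\sqrt{W(s_d)/n}\ge d$. Theorem~\ref{thm:lower}(ii), applied to $\mathcal P(n^{-1/2},0)$, gives the second claim.

Finally choose $d$ with $s_d=\exp(-\log n/\log\log n)$. Then $d$ has the form $\ell_n$, and both $d$ and $s_d$ are $n^{-o(1)}$. Since $W(s_d)\le1/s_d$, this budget is feasible for large $n$, and $e(d)\le n^{-1/2+o(1)}$. Theorem~\ref{thm:main}(b) completes the proof.
\end{proof}

\end{document}
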